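\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{openproblem}[theorem]{Open Problem}
\DeclareMathOperator{\sign}{sign}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{A Short Proof that Adversarial Examples Exist in\\ Two-Layer ReLU Networks Trained on a Linear Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-layer ReLU network trained on data from a linear subspace can be fooled by a small perturbation orthogonal to that subspace. This was proved by Melamed, Yehudai and Vardi. We give a short, self-contained proof of their theorem, with the same perturbation, the same norm bound and a smaller failure probability. One exactly computed exponential moment replaces the separate estimates of signal and interference, and the only tail bound used is Markov's inequality. We also show that a projection of their direction cancels the interference altogether, which removes the logarithmic factor from the condition on the width.
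\end{abstract}

\section{Introduction}

A tiny change to the input can reverse the prediction of a trained neural network \citep{szegedy}. Proving this is hard in general, because little is known about the weights that training produces. \citet{myv} identified a setting in which enough is known. If the data lie in a subspace $P\subseteq\reals^d$ of codimension $\ell$, then the components of the weights in $P^\perp$ keep their Gaussian initial values. Their main result, Theorem~5.1, states that for a network of width $m$ with $\ell\ge 32(m-1)\log(m^2d)$, a small multiple of a signed sum of these components flips the prediction.

The original proof begins by rotating $P$ to a coordinate subspace, through an induction that couples two training runs (Theorem~A.1 there). It then splits the effect of the perturbation on each neuron into a signal and an interference term. These are bounded separately, using four concentration lemmas (B.1 and C.1--C.3) which rest on the inequalities of \citet{lm} and the Gaussian tail bound.

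In this paper we prove the same theorem without the rotation and without these lemmas. Absorbing the output signs into the untrained components gives independent standard Gaussian vectors $g_1,\dots,g_m$ in $P^\perp$. The perturbation is a multiple of their sum $s$, and its whole effect on neuron $i$ is controlled by the identity
\[
\E\, e^{-\inner{g_i,s}/m}=\Big(1+\frac1m+\frac1{m^2}\Big)^{-\ell/2}.
\]
The complete argument occupies Appendix~\ref{app:main} and uses no outside result beyond the Gaussian integral. In Section~\ref{sec:proj} we add a second result, which the first does not need. If the direction may be changed, then all neurons can be shifted by exactly the same amount. No union bound is then required, and $\ell\ge 2m$ suffices.

\section{Related Works}

For networks with random weights, small adversarial perturbations were found by \citet{ds} when the widths decrease, and under weaker assumptions by \citet{bcgt}, \citet{bbc} and \citet{mw}. These results describe a network before training.

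For trained networks, \citet{htw} studied how the output varies in directions normal to low-dimensional data. The work closest to ours is \citet{myv}, which contains the only earlier proof of this theorem that we know of. We take three ideas from it: the orthogonal weights are untrained, their signed sum is a direction that serves all inputs, and it suffices to push every neuron the right way. What we simplify is the proof that this direction works.

Two later papers treat related settings. \citet{hxs} obtain off-manifold perturbations for clustered data when training has converged. \citet{rw} give a short argument for general architectures with a linear first layer, by following the projected gradient. Their statement is asymptotic, and assumes a lower bound on the gradient with respect to the first-layer pre-activations throughout a neighborhood of the input. It does not yield the explicit perturbation or the finite bounds considered here.

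Our tools are classical. The moment generating function of a product of correlated Gaussians appears in \citet{craig}, and Chernoff-type bounds for inner products under random projection in \citet{kaban}. The direction in Section~\ref{sec:proj} is an analogue of the maximal data piling direction of \citet{am}, with neurons in place of data points, and of the projection rule for associative memories \citep{pgd}. Its chi-squared law is a form of a standard property of Wishart matrices \citep[Section~3.2]{muirhead}, which we prove directly.

\section{Setting}\label{sec:setting}

\paragraph{Notations.} Let $[m]=\{1,\dots,m\}$. Norms are Euclidean and logarithms are natural. If $g$ is a standard Gaussian vector in an $n$-dimensional Euclidean space, $a$ is a vector in that space and $\lambda>-1$, then integrating one coordinate at a time gives
\begin{equation}\label{eq:gauss}
\E\, e^{\inner{a,g}}=e^{\norm{a}^2/2},
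\qquad
\E\, e^{-\lambda\norm{g}^2/2}=(1+\lambda)^{-n/2}.
\end{equation}

\subsection{Architecture and Training}

The model is that of \citet{myv}:
\[
N(x)=\sum_{i=1}^m u_i\,\sigma(\inner{w_i,x}),\qquad \sigma(t)=\max(t,0).
\]
At initialization all weights are independent, with $w_i\sim\mathcal N(0,\frac1d I_d)$ and $u_i$ uniform on $\{\pm1/\sqrt m\}$. The $u_i$ stay fixed. The $w_i$ are trained on the logistic loss by any number of steps of gradient descent or stochastic gradient descent. From now on, $N$ and $w_i$ refer to the trained network.

Let $I_+=\{i:u_i>0\}$ and $I_-=\{i:u_i<0\}$. For an input $x_0$, put
\[
y_0=\sign(N(x_0)),\qquad k=\big|\{i\in[m]: y_0u_i<0,\ \inner{w_i,x_0}\ge0\}\big|.
\]
Thus $k$ counts the active neurons that oppose the prediction. It is the $k_{y_0}$ of \citet{myv}. We call $x_0$ \emph{admissible} if $N(x_0)\neq0$ and $k\ge1$.

\subsection{Assumptions on the Data}

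The training inputs lie in a fixed subspace $P\subseteq\reals^d$ of dimension $d-\ell$, where $\ell\ge1$. Write $\hat w$ for the orthogonal projection of $w$ on $P^\perp$, and define
\[
g_i=\sqrt d\,\sign(u_i)\,\hat w_i,\qquad s=\sum_{i=1}^m g_i.
\]
By the chain rule, the gradient with respect to $w_i$ of the loss on an input $x$ is a multiple of $x$. Every update therefore lies in $P$, and $\hat w_i$ keeps its initial value. An independent sign does not change the law of a centered Gaussian, so \emph{$g_1,\dots,g_m$ are independent standard Gaussian vectors in $P^\perp$}. The two theorems below use nothing else about training.

\section{Existence of an Adversarial Perturbation}\label{sec:main}

We state the result for every width, so that the width appears only through the probability of success and the size of the perturbation.

\begin{theorem}\label{thm:main}
Let $N$ be trained as in Section~\ref{sec:setting}. For an admissible $x_0\in P$, let
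\[
z=y_0\,\alpha\Big(\sum_{i\in I_-}\hat w_i-\sum_{i\in I_+}\hat w_i\Big),
\qquad
\alpha=\frac{8\sqrt m\,d\,|N(x_0)|}{\ell k}.
\]
With probability at least $1-me^{-\ell/(4m)}-e^{-\ell/8}$, every admissible $x_0\in P$ satisfies
\[
\norm z\le 8\sqrt2\,|N(x_0)|\cdot\frac mk\cdot\sqrt{\frac d\ell}
\qquad\text{and}\qquad
y_0N(x_0+z)\le-|N(x_0)|.
\]
In particular, $\sign(N(x_0+z))\neq\sign(N(x_0))$.
\end{theorem}

Appendix~\ref{app:main} contains the proof, and the idea is as follows. We have $z=-y_0\alpha s/\sqrt d$, so $z$ moves the input of neuron $i$ against the prediction by $\alpha\inner{g_i,s}/d$. The inner product $\inner{g_i,s}$ has mean $\ell$, and its exponential moment shows that it rarely falls below $\ell/4$. If none of the $m$ inner products does, then no neuron resists the change, and the $k$ active opposing neurons alone move the output by $2|N(x_0)|$.

Substituting the original condition on the width gives the original theorem.

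\begin{corollary}[Theorem~5.1 of \citealp{myv}]\label{cor:myv}
If $\ell\ge32(m-1)\log(m^2d)$, then the conclusion of Theorem~\ref{thm:main} holds with probability at least $1-5(me^{-\ell/16}+d^{-1/2})$.
\end{corollary}

\begin{remark}[On the Statement]
\citet{myv} print $N(x_0)$ where we write $|N(x_0)|$, and prove the case $y_0=1$. For $y_0=-1$ the absolute value is needed, as the norm bound would otherwise be negative. Admissibility is implicit in their statement, since it says exactly that $k_{y_0}$ and $\alpha$ are defined.
\end{remark}

\section{The Effect of Projecting the Perturbation}\label{sec:proj}

The logarithm in Corollary~\ref{cor:myv} pays for the differences between the $m$ numbers $\inner{g_i,s}$. These differences can be projected away. Let $v$ be the component of $s$ orthogonal to
\[
V=\operatorname{span}\{g_2-g_1,\dots,g_m-g_1\},
\]
and let $Q=\norm v^2/m$. Like $s$, the vector $v$ lies in $P^\perp$ and does not depend on $x_0$.

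\begin{theorem}\label{thm:proj}
Let $N$ be trained as in Section~\ref{sec:setting}, with $\ell\ge m$. Then $Q$ is chi-squared with $\ell-m+1$ degrees of freedom. Almost surely, for every admissible $x_0\in P$, the perturbation $z'=-y_0\frac{2\sqrt{md}\,|N(x_0)|}{kQ}\,v$ satisfies
\[
\norm{z'}=2\,|N(x_0)|\cdot\frac mk\cdot\sqrt{\frac dQ}
\qquad\text{and}\qquad
y_0N(x_0+z')\le-|N(x_0)|.
\]
\end{theorem}

The proof, in Appendix~\ref{app:proj}, involves no tail estimate. All the inner products $\inner{g_i,v}$ equal $Q$ by construction, and the law of $Q$ follows because a sum of i.i.d.\ Gaussians is independent of their differences. Only the length of the perturbation is left to chance.

\begin{corollary}\label{cor:proj}
If in addition $\ell\ge2(m-1)$, then with probability at least $1-e^{-\ell/8}$, every admissible $x_0\in P$ satisfies
\[
\norm{z'}\le4\sqrt2\,|N(x_0)|\cdot\frac mk\cdot\sqrt{\frac d\ell}.
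\]
\end{corollary}

\section{Conclusions and Future Work}

The theorem of \citet{myv} follows from the monotonicity of the ReLU, the Gaussian integral and Markov's inequality. With a projected direction, the same conclusion holds for widths up to $\ell/2$.

Pushing every neuron the right way cannot work for much larger widths. By a theorem of \citet{wendel}, the probability that some vector has a positive inner product with each of $m$ independent standard Gaussians in $\reals^\ell$ is $2^{1-m}\sum_{j<\ell}\binom{m-1}{j}$. For fixed $\epsilon>0$, this tends to $0$ as $m\to\infty$ with $m\ge(2+\epsilon)\ell$.

\begin{openproblem}
Let $m$ be much larger than $\ell$. Which assumptions on the data and the training guarantee a single direction in $P^\perp$ that flips the prediction at every training point $x_0$ within distance $O\big(|N(x_0)|\sqrt{d/\ell}\big)$?
\end{openproblem}

\appendix

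\section{Proofs from Section~\ref{sec:main}}\label{app:main}

We begin with the deterministic step. It is the monotonicity argument of \citet{myv}, written for both labels at once.

\begin{lemma}\label{lem:flip}
Let $x_0$ be admissible, and let $z\in P^\perp$ satisfy $\inner{g_i,-y_0z}\ge 2\sqrt{md}\,|N(x_0)|/k$ for all $i\in[m]$. Then $y_0N(x_0+z)\le-|N(x_0)|$.
\end{lemma}

\begin{proof}
Put $c=2\sqrt m\,|N(x_0)|/k$. Since $\inner{w_i,z}=\inner{\hat w_i,z}$, the hypothesis says that $\inner{w_i,z}\le-c$ when $y_0u_i>0$, and $\inner{w_i,z}\ge c$ when $y_0u_i<0$. As $\sigma$ is nondecreasing, no term of
\[
y_0N(x)=\sum_{i=1}^m y_0u_i\,\sigma(\inner{w_i,x})
\]
increases when $x$ moves from $x_0$ to $x_0+z$. The $k$ terms with $y_0u_i<0$ and $\inner{w_i,x_0}\ge0$ stay where $\sigma(t)=t$, so each decreases by at least $c/\sqrt m$. Hence $y_0N(x_0+z)\le|N(x_0)|-kc/\sqrt m=-|N(x_0)|$.
\end{proof}

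\begin{proof}[Proof of Theorem~\ref{thm:main}]
The vector $s-g_i$ is independent of $g_i$, and is distributed as $\sqrt{m-1}$ times a standard Gaussian. Using \eqref{eq:gauss} to integrate first over $s-g_i$ and then over $g_i$,
\[
\E\, e^{-\inner{g_i,s}/m}
=\E\exp\Big(-\frac{\norm{g_i}^2}{m}+\frac{(m-1)\norm{g_i}^2}{2m^2}\Big)
=\Big(1+\frac1m+\frac1{m^2}\Big)^{-\ell/2}
\le e^{-\ell/(2m)},
\]
because $e^t\le1+t+t^2$ on $[0,1]$. Also, $s/\sqrt m$ is a standard Gaussian, so \eqref{eq:gauss} with $\lambda=-1/2$ gives $\E\,e^{\norm s^2/(4m)}=2^{\ell/2}$. By Markov's inequality,
\[
\Pr\big[\inner{g_i,s}\le\ell/4\big]\le e^{-\ell/(4m)},
\qquad
\Pr\big[\norm s^2\ge2m\ell\big]\le(2/e)^{\ell/2}\le e^{-\ell/8}.
\]
With probability at least $1-me^{-\ell/(4m)}-e^{-\ell/8}$, none of these $m+1$ events occurs. In that case, for every admissible $x_0$, the vector $z=-y_0\alpha s/\sqrt d$ satisfies
\[
\norm z\le\alpha\sqrt{\frac{2m\ell}{d}}=8\sqrt2\,|N(x_0)|\,\frac mk\sqrt{\frac d\ell},
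\qquad
\inner{g_i,-y_0z}\ge\frac{\alpha\ell}{4\sqrt d}=\frac{2\sqrt{md}\,|N(x_0)|}{k}\quad(i\in[m]),
\]
and Lemma~\ref{lem:flip} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:myv}]
If $m\ge2$, then $\ell\ge16m\log(m^2d)$, so $me^{-\ell/(4m)}\le m(m^2d)^{-4}\le d^{-4}$. If $m=1$, this term equals $e^{-\ell/4}$. In both cases the failure probability is at most $2e^{-\ell/8}+d^{-4}\le5(me^{-\ell/16}+d^{-1/2})$.
\end{proof}

\section{Proofs from Section~\ref{sec:proj}}\label{app:proj}

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
The sum $s$ and the differences $g_i-g_1$ are jointly Gaussian and centered, and $\E[s(g_i-g_1)^\top]=0$ for every $i$. Hence $s$ is independent of $V$. Since $m\le\ell$, the $g_i$ are almost surely linearly independent, so $\dim V=m-1$. Given $V$, the vector $v/\sqrt m$ is therefore a standard Gaussian in $P^\perp\cap V^\perp$, a space of dimension $\ell-m+1\ge1$. This gives the law of $Q$, and shows that $Q>0$ almost surely.

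As $v$ is orthogonal to $V$, the $m$ numbers $\inner{g_i,v}$ are equal. Their sum is $\inner{s,v}=\norm v^2=mQ$, so each of them is $Q$. Thus $\inner{g_i,-y_0z'}=2\sqrt{md}\,|N(x_0)|/k$ for all $i$, and Lemma~\ref{lem:flip} applies. The formula for $\norm{z'}$ follows from $\norm v=\sqrt{mQ}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:proj}]
Here $\ell-m+1\ge\ell/2$. Markov's inequality and \eqref{eq:gauss} with $\lambda=3$ give
\[
\Pr[Q\le\ell/8]\le e^{3\ell/16}\,\E\,e^{-3Q/2}\le e^{3\ell/16}\,2^{-\ell/2}\le e^{-\ell/8}.
\]
When $Q>\ell/8$, the formula for $\norm{z'}$ gives the stated bound.
\end{proof}

\end{document}
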